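\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Which Relaxed Wasserstein Distances Are Tractable?\\ An Asymmetry Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed Wasserstein (RW) distances are optimal transport costs built from the Bregman divergence of a convex potential. Their use in generative modeling raises two questions: (i) can they be approximated as quickly as the Wasserstein-1 distance in high dimension, and (ii) how does the answer depend on the potential? We show that, for separable potentials, one number decides both: the largest ratio $\kappa$ between the costs of the two directions of a move. If $\kappa$ is finite, the RW distance between $n$-point distributions in $\br^d$ has a constant-factor approximation in time $O(dn^{1+\rho})$ for every $\rho>0$, and a $(1+\eps)$-approximation in time $O(dn^{2-\delta})$ with $\delta$ polynomial in $\eps/\kappa$. If $\kappa$ is infinite, as for the Kullback-Leibler (KL) and Itakura-Saito costs, no constant factor is attainable in truly subquadratic time unless the Orthogonal Vectors Hypothesis fails. We also prove an unconditional combinatorial form of the dichotomy that does not need separability.
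\end{abstract}

\section{Introduction}\label{sec:intro}
Optimal transport provides a standard family of losses for generative models~\cite{ACB}. To adapt these losses to the data, Guo, Hong, Lin and Yang~\cite{GHLY} replaced the ground metric by the Bregman cost of a potential $\phi$ and called the result a \textit{Relaxed Wasserstein} (RW) distance. This transport problem goes back to~\cite{CJ} and is also known as the Bregman-Wasserstein divergence~\cite{KRW}. Guo et al.\ argue that the added flexibility preserves tractability. They support this with a heuristic training method for the KL cost, and they leave the choice of $\phi$ open.

For the Euclidean cost, tractability has a precise meaning: two $n$-point distributions in high dimension can be compared without examining all $n^2$ pairs. Spanners~\cite{HIS} and fast flow algorithms~\cite{CKL} give a constant factor in time about $n^{1+\rho}$. Andoni and Zhang~\cite{AZ} obtained a factor $1+\eps$ in time $n^{2-\Omega(\eps^2)}$, and the exponent was improved in~\cite{BCJW}.

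We know of no such result for Bregman costs far from quadratic. A change of variables turns an RW problem into a quadratic one~\cite{CJ,KRW}, but it shifts the objective by a constant and so loses relative accuracy. The subquadratic algorithm of~\cite{BR} has additive error. Even for Bregman nearest neighbors, the known guarantees are exponential in the dimension~\cite{AMV,AAFM}, or rest on comparing the cost with a fixed quadratic form. In the other direction, Abdullah and Venkatasubramanian~\cite{AV} proved cell-probe lower bounds that grow with the asymmetry $\kappa$ of the cost. Their work does not tell whether bounded asymmetry is enough in high dimension.

We show that it is enough, and that it is necessary, for every separable cost. First, assuming only $\kappa<\infty$, we obtain both kinds of algorithm known in the Euclidean case. The potential need not have a second derivative, and its curvature may vanish or blow up. Second, we prove that approximation within a small multiple of $\sqrt\kappa$ is hard. For the KL cost on intensities in $[2^{-b},1]$, we determine the best factor at every running time exponent strictly between $1$ and $2$: it is of order $b$, up to a factor $\log b$. Finally, without separability or any complexity hypothesis, we show that bounded asymmetry characterizes the costs whose transport problems can be sparsified.

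Several ingredients are borrowed. The link between bounded asymmetry and quasi-metrics is classical for the Monge-Amp\`ere equation~\cite{FM}. Our first algorithm follows the idea of data-dependent hashing through recentered Mazur maps~\cite{ANNRW,KNT}. The second solves a flow problem with auxiliary nodes as in~\cite{AZ}. It also uses random landmarks~\cite{TZ}, correlated sampling~\cite{BRao}, Maurey's sampling argument~\cite{Pisier} and table lookup~\cite{ADKF}. The lower bound uses Rubinstein's protocol~\cite{Rub}. The connection of asymmetry with partial matching appears in~\cite{AV}, and high-accuracy Euclidean transport was shown to be hard in~\cite{Roh}. The main new step is to write a Bregman cost, near any center, as two sums that can be estimated with short messages, one in each direction.

\textbf{Organization.} Section~\ref{sec:prelim} contains the definitions and the results that we quote. Section~\ref{sec:result} states and proves the dichotomy. Section~\ref{sec:examples} applies it to the usual costs, and Section~\ref{sec:conclusion} lists what remains open.

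\textbf{Notations.} Constants in $O(\cdot)$ may depend on $\kappa,\eps,\rho$, except in exponents, where they are absolute. They never depend on $n$ or $d$. The symbol $\tilde O(\cdot)$ also hides powers of $\log n$. A \textit{rectangle} is a product $A\times C$ of finite sets. The \textit{size} of a family of rectangles is the sum of $|A|+|C|$ over its members. The \textit{oscillation} of a function on a finite set is its maximum minus its minimum.

\section{Relaxed Wasserstein distances and asymmetry}\label{sec:prelim}
A \textit{potential} is a strictly convex, continuously differentiable function $\phi$ on a convex set $\XCal\subseteq\br^d$. Its Bregman cost and RW distance are
\[
B(x,y)=B_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad
RW_\phi(\mu,\nu)=\inf_{\pi}\int B\,d\pi,
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. We put
\[
S(x,y)=B(x,y)+B(y,x)=\langle x-y,\nabla\phi(x)-\nabla\phi(y)\rangle .
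\]
Expanding the definition gives the three-point identity
\begin{equation}\label{eq:three}
B(x,y)=B(x,z)+B(z,y)-\Gamma_z(x,y),\qquad
\Gamma_z(x,y)=\langle x-z,\nabla\phi(y)-\nabla\phi(z)\rangle .
\end{equation}
As in~\cite{AV}, the \textit{asymmetry} of $\phi$ is
\[
\kappa(\phi)=\sup_{x\ne y}\frac{B(x,y)}{B(y,x)}\in[1,\infty].
\]
The potential is \textit{separable} if $\XCal$ is a product of intervals and $\phi(x)=\sum_i h_i(x_i)$. In that case $\kappa(\phi)=\max_i\kappa(h_i)$.

\begin{remark}
A potential $\sum_j h_j(\langle a_j,x\rangle)$ becomes separable after a linear map of the data. Hence our setting includes all four costs listed in~\cite{GHLY}.
\end{remark}

The input consists of lists $X,Y$ of $n$ points of $\XCal$, with repetitions allowed, and distributions $\mu,\nu$ on them. All masses are multiples of $1/U$ for an integer $U\le n^{O(1)}$. A \textit{$c$-approximation} returns a number in $[RW_\phi,c\,RW_\phi]$ with probability at least $2/3$. Our upper bounds count operations on real numbers, including elementary functions, random draws and evaluations of $h_i$ and $h_i'$. Rounding is applied only to logarithmic quantities and to numbers of polynomial size.

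The \textit{Orthogonal Vectors Hypothesis} (OVH) states that for every $\delta>0$ there is $c_0$ with the following property. Given two families of $n$ subsets of a universe of size $c_0\log n$, no randomized algorithm decides in time $O(n^{2-\delta})$ whether a set of the first family is disjoint from a set of the second. It follows from the randomized Strong Exponential Time Hypothesis~\cite{Wil}. Our reduction uses only three fixed real numbers, so it applies in any machine model in which OVH holds.

We quote three results.
\begin{itemize}
\item[(F1)] \cite{CKL,vdB} In a directed network with $N$ arcs and integer demands, capacities and costs bounded by $N^{O(1)}$, a maximum flow and a minimum-cost flow can be found deterministically in time $N^{1+o(1)}$.
\item[(F2)] \cite{Ioffe} There is a random hash function $H$ on nonzero vectors of $[0,\infty)^D$, which can be drawn and evaluated in time $O(D)$, such that $\Pr[H(m)\neq H(m')]=\|m-m'\|_1/\sum_i\max(m_i,m_i')$.
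\item[(F3)] \cite[Theorem~3.1]{Rub} Let Alice and Bob hold subsets of a universe of size $m$, and let $2\le T\le m$. There is a polynomial-time protocol in which a prover sends Alice $O(m\log T/T)$ bits, the players toss $O(\log m)$ common coins, Bob sends Alice $O(T\log T)$ bits, and Alice accepts or rejects. If the sets are disjoint, some message of the prover makes her always accept. Otherwise she rejects with probability at least $1/2$ for every message of the prover.
\end{itemize}

Finally, an \textit{$\eps$-decomposition} is a partition of $X\times Y$ into rectangles $A\times C$, each with its own functions $u:A\to[0,\infty)$ and $v:C\to[0,\infty)$, such that
\[
|u(x)+v(y)-B(x,y)|\le\eps B(x,y)\qquad\text{for all }(x,y)\in A\times C .
\]
This is a high-dimensional relative of the well-separated pair decomposition~\cite{CK}.

\section{Main Results}\label{sec:result}
The two sides of the dichotomy are as follows.

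\begin{theorem}\label{thm:upper}
Let $\phi$ be separable with $\kappa(\phi)\le\kappa<\infty$, and let $\eps,\rho\in(0,1]$. With probability at least $1-1/n$, one can compute a coupling of $\mu$ and $\nu$, together with its cost, such that this cost is at most
\begin{itemize}
\item[(i)] $(2\kappa/\rho)^{O(\kappa)}RW_\phi(\mu,\nu)$, in time $O(dn^{1+\rho})$;
\item[(ii)] $(1+\eps)RW_\phi(\mu,\nu)$, in time $O(dn^{2-\delta})$, where $\delta=(\eps/2\kappa)^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume OVH. For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $h$ be any potential on an interval, let $\phi(x)=\sum_{i=1}^d h(x_i)$, and let $1\le c<\sqrt{\kappa(h)}/C_\delta$. Then $RW_\phi$ has no $c$-approximation with running time $O(n^{2-\delta}d^{O(1)})$. This holds even for uniform distributions on points whose coordinates take three fixed values.
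\end{theorem}

\begin{remark}
Under OVH there is thus no intermediate case. For a given $h$, truly subquadratic time suffices either for every factor $c>1$ or for none, according to whether $\kappa(h)$ is finite or infinite.
\end{remark}

In the upper bounds we may assume that $n$ exceeds a constant depending on $\kappa,\eps,\rho$. We begin with the geometric consequences of bounded asymmetry. Put $\theta=1/(1+\kappa)\le1/2$ and
\[
\Psi(E,F)=\max(E,F)^{1-\theta}\min(E,F)^{\theta}=\max\{E^{1-\theta}F^\theta,\;E^\theta F^{1-\theta}\}.
\]

\begin{lemma}\label{lem:geometry}
Let $\kappa(\phi)\le\kappa<\infty$ and $x,y,z\in\XCal$. Write $E=B(x,z)$, $F=B(y,z)$ and $x_\lambda=z+\lambda(x-z)$.
\begin{itemize}
\item[(a)] $\lambda^{1+\kappa}E\le B(x_\lambda,z)\le\lambda^{1+1/\kappa}E$ for $0\le\lambda\le1$.
\item[(b)] $B(x,y)\le2\kappa(E+F)$ and $|\Gamma_z(x,y)|\le2\kappa(E+F)$. Moreover, $F\le2\kappa^2(B(x,y)+E)$.
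\item[(c)] If $d=1$ or $\XCal=\br^d$, then $|\Gamma_z(x,y)|\le4\kappa^2\Psi(E,F)$.
\item[(d)] If $\phi$ is separable, then $\sum_i|x_i-z_i|\,|h_i'(y_i)-h_i'(z_i)|\le8\kappa^2\Psi(E,F)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $g(\lambda)=B(x_\lambda,z)$ satisfies $\lambda g'(\lambda)=S(x_\lambda,z)$. This lies between $(1+1/\kappa)g(\lambda)$ and $(1+\kappa)g(\lambda)$. For $x\ne z$, integrate $g'/g$ from $\lambda$ to $1$.

(b) Let $w=(x+y)/2$. The quantity $B(x,z)+B(y,z)-2B(w,z)$ does not depend on $z$. Evaluating it at $z=y$ and using (a), we get
\[
E+F\ge B(x,y)-2B(w,y)\ge(1-2^{-1/\kappa})B(x,y)\ge\frac{B(x,y)}{2\kappa}.
\]
By Eq.~\eqref{eq:three}, $-B(x,y)\le\Gamma_z(x,y)\le E+\kappa F$, which gives the second bound. The first bound with center $x$ gives $F\le2\kappa(B(y,x)+B(z,x))$, and the third follows.

(c) If $EF=0$, then $\Gamma_z(x,y)=0$. If $E\ge F>0$, choose $\lambda\le1$ with $B(x_\lambda,z)=F$. Then $\lambda\ge(F/E)^{1-\theta}$ by (a), and (b) gives
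\begin{equation}\label{eq:scale}
|\Gamma_z(x,y)|=|\Gamma_z(x_\lambda,y)|/\lambda\le4\kappa F/\lambda\le4\kappa\Psi(E,F).
\end{equation}
Now let $0<E<F$. If $\XCal=\br^d$, choose $\lambda>1$ with $B(x_\lambda,z)=F$. Part (a), applied to $x_\lambda$, gives $1/\lambda\le(E/F)^\theta$, so Eq.~\eqref{eq:scale} holds again. If $d=1$, choose instead $\lambda<1$ with $B(y_\lambda,z)=E$. Then $\lambda\le(E/F)^\theta$ and
\[
\frac{|h'(y)-h'(z)|}{|h'(y_\lambda)-h'(z)|}=\lambda\frac{S(y,z)}{S(y_\lambda,z)}\le\lambda\frac{(1+\kappa)F}{(1+1/\kappa)E}=\frac{\kappa\lambda F}{E},
\]
where $h=\phi$. Since $|\Gamma_z(x,y_\lambda)|\le4\kappa E$, we get $|\Gamma_z(x,y)|\le4\kappa^2\lambda F\le4\kappa^2\Psi(E,F)$.

(d) Apply (c) in each coordinate, bound the maximum defining $\Psi$ by the sum of its two terms, and use H\"older's inequality on each term.
\end{proof}

Both algorithms build a \textit{hub network}. Its arcs have nonnegative costs and lead either from $X$ to auxiliary nodes, called hubs, or from hubs to $Y$.

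\begin{lemma}\label{lem:flow}
Consider a hub network with $N$ arcs. Suppose that, for all $(x,y)\in X\times Y$, the cheapest path from $x$ to $y$ has cost between $B(x,y)/c_1$ and $c_2B(x,y)$. Then a coupling of cost at most $(1+\eps)c_1c_2RW_\phi(\mu,\nu)$, and its cost, can be computed in time $N^{1+o(1)}+O(dN)$.
\end{lemma}
\begin{proof}
Take the integer supplies $U\mu$ and demands $U\nu$, with capacity $U$ on each arc. The optimal flow cost $V$ is at most $Uc_2RW_\phi$. By binary search and (F1), find the least arc cost $\tau$ such that the arcs of cost at most $\tau$ carry a feasible flow. If $\tau=0$, this flow is optimal.

Otherwise $\tau\le V\le2U\tau$, because some optimal flow is integral. That flow uses no arc of cost above $2U\tau$. Delete those arcs and round the other costs up to multiples of $\eps\tau/(2U)$. This adds at most $\eps\tau$ to the cost of a flow, so (F1) finds a flow of cost at most $(1+\eps)V$. Pairing incoming and outgoing mass greedily at each hub gives a coupling with at most $N$ atoms. Its Bregman cost is at most $c_1(1+\eps)V/U$.
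\end{proof}

\textbf{A constant factor.} Let $\phi$ be separable. Given a center $z$, define the coordinate \textit{energies} $e_i(w)=B_{h_i}(w_i,z_i)$. Let $m_z(w)\in[0,\infty)^{2d}$ have the entry $e_i(w)$ in position $(i,\operatorname{sgn}(w_i-z_i))$ whenever $w_i\ne z_i$, and zeros elsewhere. Thus $\|m_z(w)\|_1=B(w,z)$. Algorithm~\ref{alg:tree} hashes these vectors around random pivots.

\begin{algorithm}[ht]
\caption{One pivot tree.}\label{alg:tree}
\begin{algorithmic}
\STATE Place all points of $X$ and $Y$ in the root, and set $k=\lceil18\kappa\ln n\rceil$.
\FOR{each node of depth less than $k$ that contains a point of $Y$}
\STATE Draw a pivot $z$ uniformly from the points of $Y$ in the node.
\STATE Create a hub, and join each point $w$ of the node to it by an arc of cost $B(w,z)$.
\STATE Draw a new $H$ from (F2), and send each $w\ne z$ to the child labeled $H(m_z(w))$.
\ENDFOR
\end{algorithmic}
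\end{algorithm}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}(i).}
Write $E=B(x,z)$ and $\Delta(x,w)=\|m_z(x)-m_z(w)\|_1$. By (F2), if $x,w\neq z$, the hash separates $x$ and $w$ with probability between $\Delta/(E+\Delta)$ and $\Delta/E$. We claim that
\begin{equation}\label{eq:mazur}
\Delta(x,w)\ge\frac{B(x,w)}{2\kappa},\qquad\text{and}\qquad
\Delta(x,w)\le10\kappa^3E\Big(\frac{B(x,w)}E\Big)^{\theta}\quad\text{if }B(x,w)<E.
\end{equation}

Fix a coordinate with values $s=x_i$, $t=w_i$, $o=z_i$, and write $h=h_i$. If $s$ and $t$ lie on opposite sides of $o$, its contribution to $\Delta$ is $B_h(s,o)+B_h(t,o)$. This is at least $B_h(s,t)/(2\kappa)$ by Lemma~\ref{lem:geometry}(b). It is at most $S(s,o)+S(t,o)\le S(s,t)\le2\kappa B_h(t,s)$.

Otherwise, by Eq.~\eqref{eq:three}, the contribution is
\[
|B_h(t,o)-B_h(s,o)|=|B_h(t,s)+(t-s)(h'(s)-h'(o))| .
\]
If $s$ lies between $o$ and $t$, this is at least $B_h(t,s)\ge B_h(s,t)/\kappa$. If $t$ lies between $o$ and $s$, it is at least $B_h(s,t)$ by symmetry. Summing proves the first claim. Summing the upper bounds and using Lemma~\ref{lem:geometry}(d) with center $x$ gives
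\[
\Delta(x,w)\le2\kappa B(w,x)+8\kappa^2\Psi(B(w,x),B(z,x))\le2\kappa^2B(x,w)+8\kappa^3\Psi(B(x,w),E),
\]
which proves the second claim.

Fix $x\in X$. Let $N_t$ count the points of $Y$ in the node of $x$ at depth $t$, with $N_t=0$ if there is no such node. For independent uniform points $z,w$ of $Y$ in this node, $B(x,w)\ge B(x,z)$ holds with probability at least $1/2$. In that event, Eq.~\eqref{eq:mazur} shows that $x$ and $w$ fail to enter a common child with probability at least $1/(1+2\kappa)\ge1/(3\kappa)$. This is also true if one of them equals $z$. Hence $\EE N_{t+1}\le(1-\frac1{6\kappa})\EE N_t$, and $\Pr[N_k>0]\le n^{-2}$.

Now also fix $y\in Y$, and put $r=B(x,y)$ and $L=(400\kappa^4/\rho)^{1+\kappa}$. Call the tree successful if $x$ and $y$ share a node whose pivot satisfies $B(x,z)\le Lr$. At a shared node with $B(x,z)>Lr$, neither point equals $z$. By Eq.~\eqref{eq:mazur}, they are separated there with probability at most $10\kappa^3L^{-\theta}=\rho/(40\kappa)$. Since $k\le20\kappa\ln n$, the probability of success is at least
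\[
\Big(1-\frac{\rho}{40\kappa}\Big)^k-\Pr[N_k>0]\ge n^{-\rho}-n^{-2}\ge\tfrac12n^{-\rho}.
\]

Take $\lceil6n^\rho\ln n\rceil$ independent trees. With probability at least $1-1/n$, every pair has a successful tree. By Lemma~\ref{lem:geometry}(b), that tree supplies a path of cost $B(x,z)+B(y,z)\le5\kappa^2Lr$, while every path costs at least $r/(2\kappa)$. The network has $\tilde O(n^{1+\rho})$ arcs and is built in time $\tilde O(dn^{1+\rho})$. Apply Lemma~\ref{lem:flow} with $\eps=1$, and replace $\rho$ by $\rho/2$. \qed

\begin{remark}
The trees depend on $Y$ alone, and a query $x$ can be sent down them later. With high probability, the best pivot that it meets is an $L$-approximate nearest neighbor. This gives a data structure with space $\tilde O(dn^{1+\rho})$ and query time $\tilde O(dn^\rho)$ whose approximation factor depends only on $\kappa$ and $\rho$, complementing~\cite{AV}.
\end{remark}

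\textbf{An approximation scheme.} Part (ii) rests on the following compression of the cost matrix. Set
\[
\gamma=10^{-4}\eps\kappa^{-3},\quad J=\lceil(1+\kappa)\log_2(8\kappa/\gamma)\rceil,\quad Q=2^{J+2}+1,\quad T=\lceil10\gamma^{-4}\ln n\rceil .
\]
These choices give
\begin{equation}\label{eq:params}
8\kappa^22^{-J\theta}\le\kappa\gamma,\qquad \ln Q\le1/\gamma,\qquad T\le11\gamma^{-4}\ln n .
\end{equation}

\begin{proposition}\label{prop:decomp}
Let $\phi$ be separable with $\kappa(\phi)\le\kappa$. With probability at least $1-1/n$, an $\eps$-decomposition of size $\tilde O(n^{2-\gamma^{71}})$ can be computed in time $\tilde O(dn^{2-\gamma^{71}})$.
\end{proposition}

We need two lemmas first. A \textit{word matrix} has the form
\[
M(x,y)=\frac1T\sum_{t=1}^Tv_t^y(\alpha_t^x).
\]
Here each row $x$ is given by letters $\alpha_t^x\in\{0,\dots,Q-1\}$, and each column $y$ by functions $v_t^y$ from this alphabet to $[-1,1]$.

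\begin{lemma}\label{lem:words}
Fix $\sigma\in(0,1]$. Any rectangle $A\times C$ can be partitioned into rectangles on which a given word matrix has oscillation at most $9\gamma^2$. The size of the partition and the time needed to find it are
\[
\tilde O\big(|A||C|n^{-\gamma^{17}\sigma^3}+n^\sigma(|A|+|C|)\big).
\]
\end{lemma}
\begin{proof}
Put
\[
m=\lceil n^{\gamma^{17}\sigma^3}\rceil,\qquad \ell=\lfloor\tfrac12\gamma\sigma\ln n\rfloor,\qquad \tau=\gamma^{11}\sigma^2,\qquad k=\lfloor\tau\ell\rfloor .
\]
Then $Q^\ell\le n^{\sigma/2}$, and $2me^{-k\gamma^4/2}<1$ for large $n$. Cut the $T$ positions into at most $2T/\ell$ chunks of length $\ell$, padding the last one with zero functions. Cut $C$ into $\lceil|C|/m\rceil$ groups of at most $m$ columns, and fix one group $G$.

For a given chunk, call the $\ell Q$ vectors $(v_t^y(a))_{y\in G}$ \textit{atoms}, where $t$ is a position of the chunk and $a$ is a letter. Each of the $Q^\ell$ possible words selects $\ell$ atoms. Call their mean its \textit{profile}. Scan all profiles, and keep one if its sup-distance from those already kept exceeds $2\gamma^2$. Record for every word a kept profile within $2\gamma^2$ of its own. This takes time $\tilde O(n^\sigma|G|)$.

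Few profiles are kept. Indeed, sample $k$ of the atoms selected by a word, independently and uniformly. By Hoeffding's inequality, their mean is within $\gamma^2$ of the profile in all columns of $G$ with positive probability. So every profile is within $\gamma^2$ of a mean of $k$ atoms, and two kept profiles cannot share such a mean. Their number is therefore at most
\[
\binom{\ell Q+k-1}{k}\le(2e\ell Q/k)^k\le(2eQ/\tau)^{\tau\ell}.
\]

The \textit{type} of a row is the list of kept profiles recorded for its chunks. It is found by table lookup. By Eq.~\eqref{eq:params}, $\tau\ln(2eQ/\tau)\le3\sqrt\tau/\gamma$. Hence the number of types is at most
\[
(2eQ/\tau)^{2\tau T}\le n^{66\sqrt\gamma\,\sigma}\le n^\sigma .
\]
For each type that occurs, let $\bar M\in[-2,2]^G$ be $\ell/T$ times the sum of its profiles. Every row of that type is within $4\gamma^2$ of $\bar M$ on $G$. Split $G$ by sorting the entries of $\bar M$ into bins of length $\gamma^2$, and pair each part with the rows of that type. The resulting rectangles have oscillation at most $9\gamma^2$. The size and time for $G$ are $\tilde O(|A|+n^\sigma|G|)$. Summing over the groups proves the lemma.
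\end{proof}

\begin{lemma}\label{lem:local}
Let $\phi$ be separable with $\kappa(\phi)\le\kappa$. Suppose that all points $w$ of $X'\subseteq X$ and $Y'\subseteq Y$ satisfy $B(w,z)\le R$, where $R>0$. Put
\[
W=|X'||Y'|n^{-\gamma^{71}}+n^{1/3}(|X'|+|Y'|).
\]
In time $\tilde O(dW)$ one can partition $X'\times Y'$ into rectangles of total size $\tilde O(W)$. With probability at least $1-4|X'||Y'|n^{-5}$, the oscillation of $B$ on each of them is at most $\eps R/(32\kappa^2)$.
\end{lemma}
\begin{proof}
Rescale $\phi$ so that $R=1$. Then $\sum_ie_i(w)\le1$ for all the points. Write
\[
\Gamma_z(x,y)=\sum_ia_i(x)b_i(y),\qquad a_i(x)=x_i-z_i,\quad b_i(y)=h_i'(y_i)-h_i'(z_i).
\]
A term vanishes if $e_i(x)e_i(y)=0$. For positive energies, define the level $j_i(w)=\lfloor\log_2e_i(w)\rfloor$. Let $\Gamma^1$ collect the terms with $0\le j_i(x)-j_i(y)\le J$, let $\Gamma^2$ collect those with $1\le j_i(y)-j_i(x)\le J$, and let $\Gamma^0$ be the rest. Lemma~\ref{lem:geometry}(c), applied in each coordinate, and Eq.~\eqref{eq:params} give
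\[
|\Gamma^0|\le4\kappa^22^{-J\theta}\sum_i(e_i(x)+e_i(y))\le\kappa\gamma .
\]

\noindent\textbf{Factoring $\Gamma^1$:}
Say that $x$ \textit{owns} the triple $\omega=(i,j,s)$ if $j_i(x)=j$ and $\operatorname{sgn}a_i(x)=s$. Let $\Omega$ be the set of triples owned by points of $X'$. For $\omega\in\Omega$, put $\lambda_\omega=2^j$, and let $L_\omega$ be the largest value of $|a_i(x)|$ among its owners. Define
\[
p^x(\omega)=\frac{\lambda_\omega|a_i(x)|}{L_\omega}\ \text{ if $x$ owns $\omega$},\qquad
q^y(\omega)=\frac{s\,b_i(y)L_\omega}{8\kappa\lambda_\omega}\ \text{ if }0\le j-j_i(y)\le J,
\]
and let both be zero otherwise. Then $\Gamma^1=8\kappa\langle p^x,q^y\rangle$, and
\begin{equation}\label{eq:pq}
0\le p^x(\omega)\le\lambda_\omega,\qquad\sum_\omega p^x(\omega)\le1,\qquad|q^y(\omega)|\le1,\qquad\sum_{\omega:\,q^y(\omega)\ne0}\lambda_\omega\le2^{J+2}.
\end{equation}
The third bound is Lemma~\ref{lem:geometry}(b) in coordinate $i$, applied to $y$ and the owner attaining $L_\omega$; both energies are below $2\lambda_\omega$. For the fourth, coordinate $i$ contributes at most $2\cdot2^{J+1}e_i(y)$.

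\noindent\textbf{Sampling:}
For each $\omega$, draw independent uniform variables $\xi_\omega\in[0,1]$ and $\chi_\omega\in\{1,\dots,2^{J+2}\}$. Put
\[
\mathcal A^x=\{\omega:\xi_\omega<\gamma p^x(\omega)\},\qquad
\mathcal C^y=\{\omega:q^y(\omega)\ne0,\ \xi_\omega<\gamma\lambda_\omega\}.
\]
Set $\alpha^x=\chi_\omega$ if $\mathcal A^x=\{\omega\}$, and $\alpha^x=0$ if $|\mathcal A^x|\ne1$. Set $v^y(a)=q^y(\omega)$ if $\omega$ is the only element of $\mathcal C^y$ with $\chi_\omega=a$, and $v^y(a)=0$ in all other cases.

Condition on $\omega\in\mathcal A^x$. By Eq.~\eqref{eq:pq}, the probability that $\mathcal A^x$ has another element is at most $\gamma$. So is the probability that an element of $\mathcal C^y\setminus\{\omega\}$ has the label $\chi_\omega$. If neither happens, then $v^y(\alpha^x)=q^y(\omega)$. Indeed, $q^y(\omega)\ne0$ forces $\omega\in\mathcal C^y$, and otherwise both sides vanish. Since $v^y(\alpha^x)=\sum_\omega v^y(\alpha^x)\mathbf 1\{\mathcal A^x=\{\omega\}\}$, we obtain
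\[
\big|\EE\,v^y(\alpha^x)-\gamma\langle p^x,q^y\rangle\big|\le\sum_\omega\gamma p^x(\omega)\cdot4\gamma\le4\gamma^2 .
\]
Averaging $T$ independent repetitions defines a word matrix $M^1$, in time $\tilde O(d(|X'|+|Y'|))$. By Hoeffding's inequality, an entry deviates from its mean by more than $\gamma^2$ with probability at most $2n^{-5}$. Barring this event,
\[
|\Gamma^1-(8\kappa/\gamma)M^1|\le40\kappa\gamma .
\]
Exchange the roles of $(x,a_i)$ and $(y,b_i)$, and use the level differences $1,\dots,J$. This gives the same approximation of $\Gamma^2$ by a matrix $M^2$ whose transpose is a word matrix.

\noindent\textbf{Partitioning:}
Apply Lemma~\ref{lem:words} to $M^1$ with $\sigma=1/6$. Since $\gamma^{17}/216\ge2\gamma^{18}$, the size is
\[
W_1=\tilde O\big(|X'||Y'|n^{-2\gamma^{18}}+n^{1/6}(|X'|+|Y'|)\big).
\]
On each resulting rectangle, apply the lemma to the transpose of $M^2$ with $\sigma=\gamma^{18}$. The total size and time are $\tilde O(|X'||Y'|n^{-\gamma^{71}}+n^{\gamma^{18}}W_1)=\tilde O(W)$. Finally, split each rectangle by sorting $B(x,z)\in[0,1]$ and $B(z,y)\in[0,\kappa]$ into bins of length $\gamma$. This multiplies the size by a constant. By Eq.~\eqref{eq:three}, the oscillation of $B$ is now at most
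\[
2\gamma+2\kappa\gamma+2(72+80)\kappa\gamma\le308\kappa\gamma\le\frac{\eps}{32\kappa^2}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:decomp}.}
Draw $\lceil\sqrt n\rceil$ landmarks independently and uniformly from $Y$. Assign each $x\in X$ to a landmark $z(x)$ minimizing $B(x,z)$. Call a pair $(x,y)$ \textit{short} if $B(x,y)<B(x,z(x))$. The landmarks miss the $\lceil3\sqrt n\ln n\rceil$ cheapest partners of a given $x$ with probability at most $n^{-3}$. Thus there are $\tilde O(n^{3/2})$ short pairs, except with probability $n^{-2}$.

Fix a landmark $z$, and let $X_z$ be the points assigned to it. We decompose $X_z\times Y$. The pairs with $x=z$ or $y=z$ form at most two rectangles, on which $u(x)=B(x,z)$ and $v(y)=B(z,y)$ are exact. For the other points, put $j(w)=\lfloor\log_2B(w,z)\rfloor$.

First consider the pairs with $|j(x)-j(y)|>J$, and use the same $u$ and $v$. Lemma~\ref{lem:geometry}(d) and Eq.~\eqref{eq:params} give
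\[
|u(x)+v(y)-B(x,y)|\le\kappa\gamma\max\{B(x,z),B(y,z)\}\le\kappa^2\gamma\,(u(x)+v(y)).
\]
Since $\kappa^2\gamma\le\eps/2$, the error is at most $\eps B(x,y)$. To partition the pairs with $j(x)-j(y)>J$, sort the keys $j(x)$ and $j(y)+J+\frac12$ together. Output the rectangle formed by the points $x$ in the upper half and the points $y$ in the lower half, and recurse on both halves. The total size is $O(n\log n)$. The pairs with $j(y)-j(x)>J$ are treated symmetrically.

Next, for each pair of occurring levels $j,j'$ with $|j-j'|\le J$, apply Lemma~\ref{lem:local} to
\[
X'=\{x\in X_z:j(x)=j\},\qquad Y'=\{y\in Y:j(y)=j'\},\qquad R=2^{\max(j,j')+1}.
\]
If a pair in $X'\times Y'$ is not short, the last bound in Lemma~\ref{lem:geometry}(b) gives
\begin{equation}\label{eq:short}
R/2\le\max\{B(x,z),B(y,z)\}\le4\kappa^2B(x,y).
\end{equation}
In each rectangle returned by the lemma, compute the cost $B_0$ of one pair.
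\begin{itemize}
\item If $B_0\ge R/(16\kappa^2)$, all costs in the rectangle are at least $R/(32\kappa^2)$. Hence $u=B_0$ and $v=0$ have relative error at most $\eps$.
\item Otherwise all its costs are below $R/(8\kappa^2)$, so all its pairs are short by Eq.~\eqref{eq:short}. Break it into single pairs and compute their costs exactly.
\end{itemize}

Over all landmarks, the products $|X'||Y'|$ sum to at most $n^2$. Each point occurs in at most $2J+1$ calls per landmark, so the numbers $|X'|+|Y'|$ sum to $O(n^{3/2})$. The total size is therefore $\tilde O(n^{2-\gamma^{71}}+n^{11/6})$, and the time is $d$ times this bound. The failure probability is at most $n^{-2}+4n^{-3}\le1/n$. We stop the algorithm if it exceeds its time bound. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}(ii).}
Create one hub for each rectangle $A\times C$ of Proposition~\ref{prop:decomp}, with arcs of cost $u(x)$ from $A$ and $v(y)$ to $C$. Every pair is joined by exactly one path. Lemma~\ref{lem:flow} gives the factor $(1+\eps)^2/(1-\eps)$, which is at most $1+5\eps$ for $\eps\le1/5$. The running time is $O(dn^{2-\gamma^{72}})$. Replace $\eps$ by $\eps/5$. \qed

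\medskip
\textbf{Hardness.} The lower bound rests on the fact that large asymmetry produces a value that is close to two values which are far from each other.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Take $s\neq t$ with $B_h(s,t)=kB_h(t,s)$ and $k\ge1$. For $o$ between them, put
\[
\lambda=\frac{o-s}{t-s},\qquad\lambda'=\frac{h'(o)-h'(s)}{h'(t)-h'(s)} .
\]
By continuity we can choose $o$ with $\lambda+\lambda'=1$. Then $S(s,o)=S(o,t)=\lambda\lambda'S(s,t)$. By Eq.~\eqref{eq:three},
\[
\frac{S(s,t)}{k+1}=B_h(t,s)\ge(t-o)(h'(o)-h'(s))=\lambda'^2S(s,t).
\]
Since $B_h(s,t)\ge S(s,t)/2$, the numbers
\begin{equation}\label{eq:beta}
\beta_+=B_h(s,t),\qquad\beta_-=\max\{S(s,o),S(o,t)\}
\end{equation}
satisfy $\beta_+/\beta_-\ge\sqrt k/2$.

Let $c_0$ be given by OVH for the saving $\delta/2$, and consider an instance with universe size $c_0\log n$. Choose the parameter of (F3) to be a constant so large that the prover has at most $n^{\delta/4}$ messages. The number $K$ of possible messages of Bob then depends only on $\delta$. The number $D$ of coin outcomes is polylogarithmic in $n$.

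Fix a message of the prover. Index $KD$ coordinates by pairs consisting of a coin outcome and a message of Bob. For a set in Bob's family, let $\bar x$ equal $s$ where Bob sends that message on those coins, and $o$ elsewhere. For a set in Alice's family, let $\bar y$ equal $t$ where Alice rejects, and $o$ elsewhere. The number of coordinates with $(\bar x_i,\bar y_i)=(s,t)$ is the number of rejecting coin outcomes. Append two constant blocks of $D$ coordinates each, and define the following points in dimension $d=(K+2)D$:
\[
\mathrm{src}=(\mathbf o,\mathbf s,\mathbf s),\qquad x=(\bar x,\mathbf o,\mathbf s),\qquad y=(\bar y,\mathbf t,\mathbf o),\qquad\mathrm{snk}=(\mathbf o,\mathbf t,\mathbf t).
\]
Let $\mu$ be uniform on $\mathrm{src}$ and all the points $x$ and $y$. Let $\nu$ be uniform on $\mathrm{snk}$ and all the points $x$ and $y$.

Suppose that Alice always accepts for some pair $(x,y)$. Send $\mathrm{src}$ to $x$, $x$ to $y$ and $y$ to $\mathrm{snk}$, and leave the other points in place. Every coordinate change starts or ends at $o$. Hence $(2n+1)RW_\phi\le3d\beta_-$.

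Suppose instead that there is no disjoint pair. Every coupling sends mass at least $1/(2n+1)$ from $\mathrm{src}$ and the points $x$ to $\mathrm{snk}$ and the points $y$. Each such move changes at least $D/2$ coordinates from $s$ to $t$. For a move from $x$ to $y$ this follows from (F3), and for the other moves it happens in an appended block. Hence $(2n+1)RW_\phi\ge D\beta_+/2$.

A $c$-approximation distinguishes these cases whenever
\begin{equation}\label{eq:gap}
c<\frac{\beta_+}{6(K+2)\beta_-}.
\end{equation}
Run it $O(\log n)$ times for each message of the prover, and take a majority vote each time. This decides the instance in time $n^{2-3\delta/4}(\log n)^{O(1)}=O(n^{2-\delta/2})$, contradicting OVH. Put $C_\delta=12(K+2)$. If $c<\sqrt{\kappa(h)}/C_\delta$, we can choose $k>(cC_\delta)^2$, and Eq.~\eqref{eq:gap} holds. \qed

\medskip
\textbf{General potentials.} Separability was needed to find the decomposition quickly. It is not needed for the decomposition to exist. The counting argument below is a Bregman version of the perceptron bound on covering numbers~\cite{Zhang}.

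\begin{theorem}\label{thm:general}
Let $\Phi$ be a family of potentials, each defined on a whole Euclidean space, and suppose that $\Phi$ is closed under direct sums $(x,x')\mapsto\phi(x)+\phi'(x')$. Let $\kappa=\sup_{\phi\in\Phi}\kappa(\phi)$.
\begin{itemize}
\item[(i)] If $\kappa<\infty$, every instance has an $\eps$-decomposition of size $O(n^{2-\delta})$, where $\delta>0$ depends only on $\kappa$ and $\eps$.
\item[(ii)] If $\kappa=\infty$, there are instances for which every $\frac12$-decomposition has size $\Omega(n^2/\log n)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) In the proof of Proposition~\ref{prop:decomp}, Lemma~\ref{lem:geometry}(c) can replace Lemma~\ref{lem:geometry}(d). It remains to prove the size bound of Lemma~\ref{lem:local}, with some positive exponent in place of $\gamma^{71}$. Let $R=1$, and fix $G\subseteq X'$ and $y\in Y'$.

Suppose that $x\in G$ and $B(w,y)\le\kappa$. By Lemma~\ref{lem:geometry}(b), all costs among $w,x,y,z$ are bounded in terms of $\kappa$. Lemma~\ref{lem:geometry}(a) and convexity give
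\[
B(w+x-z,z)\le2^{1+\kappa}B\big(\tfrac{w+x}2,z\big)\le2^\kappa\big(B(w,z)+B(x,z)\big),
\]
and the same holds with $x$ and $z$ exchanged. Using Lemma~\ref{lem:geometry}(b) again, we get $B(w\pm(x-z),w)\le C$ for some $C=C(\kappa)\ge1$. Put $\lambda=(\gamma/2C)^\kappa$. By Lemma~\ref{lem:geometry}(a), both points $w'=w\pm\lambda(x-z)$ satisfy $B(w',w)\le\lambda\gamma/2$.

Start from $w=z$, so that $B(w,y)\le\kappa$. While some $x\in G$ has $|\Gamma_z(x,y)-\Gamma_z(x,w)|>\gamma$, replace $w$ by $w'=w\pm\lambda(x-z)$, using the sign of this difference. By Eq.~\eqref{eq:three},
\[
B(w',y)\le B(w,y)+B(w',w)-\lambda\gamma\le B(w,y)-\lambda\gamma/2 .
\]
The process therefore stops within $N=\lceil2\kappa/(\lambda\gamma)\rceil$ steps. As $y$ varies, it has at most $(2|G|+1)^N$ possible endpoints.

Cut $X'$ into groups $G$ of $\lfloor n^{1/(4N)}\rfloor$ points, the last possibly smaller. For large $n$, each group has at most $n^{1/3}$ endpoints. Classify the points $y$ by their endpoint $w$. For each class, split $G$ by sorting the values $\Gamma_z(x,w)\in[-4\kappa-\gamma,4\kappa+\gamma]$ into bins of length $\gamma$. Then bin $B(x,z)$ and $B(z,y)$ as before. The oscillation of $B$ is at most $5\gamma$, and the size is $O(|X'||Y'|n^{-1/(4N)}+n^{1/3}(|X'|+|Y'|))$, as required.

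(ii) Choose $\phi\in\Phi$ and points $s,t$ with $B_\phi(s,t)>3nB_\phi(t,s)$, and take the direct sum of $n$ copies of $\phi$. Let $\mathcal G\subseteq\{1,\dots,n\}^2$ be arbitrary. Let $x^k$ equal $s$ in block $k$ and $t$ elsewhere. Let $y^l$ equal $s$ in the blocks $i$ with $(i,l)\in\mathcal G$, and $t$ elsewhere. The cost of $(x^k,y^l)$ is at most $nB_\phi(t,s)$ if $(k,l)\in\mathcal G$, and at least $B_\phi(s,t)$ otherwise.

For any $\frac12$-decomposition, $\mathcal G$ is thus the set of pairs with $u(x)+v(y)<\tau$, where $\tau=B_\phi(s,t)/2$. In each rectangle this set is determined by the joint order of the numbers $u(x)$ and $\tau-v(y)$. A decomposition of size $W$ therefore describes $\mathcal G$ with $O(W\log n)$ bits. There are $2^{n^2}$ choices of $\mathcal G$, so one of them requires $W=\Omega(n^2/\log n)$.
\end{proof}

\section{Examples}\label{sec:examples}
Table~\ref{tab:examples} classifies the usual costs. For $h(t)=|t|^p$, the ratio $B_h(s,t)/B_h(t,s)$ is invariant under scaling. It extends continuously to the unit circle, with value $1$ on the diagonal, and so it is bounded. For $p\neq2$ this cost is not comparable to any quadratic one. For the KL and Itakura-Saito costs, $B_h(1,t)/B_h(t,1)\to\infty$ as $t\to0$.

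\begin{table}[ht]
\centering
\caption{Approximation factors attainable in truly subquadratic time. The last two rows assume OVH.}\label{tab:examples}
\begin{tabular}{|l|c|c|c|}\hline
& $\phi(x)$ & $\kappa$ & Factor\\ \hline
Euclidean, Mahalanobis & $x^\top Ax$ & $1$ & every $1+\eps$\\ \hline
Power, $1<p<\infty$ & $\sum_i|x_i|^p$ & finite & every $1+\eps$\\ \hline
KL on $[2^{-b},1]^d$ & $\sum_ix_i\ln x_i$ & at most $b+3$ & every $1+\eps$\\ \hline
KL on $(0,1]^d$ & $\sum_ix_i\ln x_i$ & $\infty$ & no constant\\ \hline
Itakura-Saito on $(0,1]^d$ & $-\sum_i\ln x_i$ & $\infty$ & no constant\\ \hline
\end{tabular}
\end{table}

The experiments in~\cite{GHLY} use the KL cost on images. For this cost, the dependence on the range of intensities can be found almost exactly.

\begin{proposition}\label{prop:KL}
Let $\phi(x)=\sum_ix_i\ln x_i$ on $[2^{-b},1]^d$, where $b\ge2$. For every $\rho\in(0,1]$ there is a $C'_\rho b$-approximation with running time $O(dn^{1+\rho})$, where $C'_\rho$ depends only on $\rho$. Under OVH, no factor $1\le c<b/(2C_\delta\ln b)$ is attainable in time $O(n^{2-\delta}d^{O(1)})$.
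\end{proposition}
\begin{proof}
Let $h(t)=t\ln t$ and $v=\sqrt{s/t}$. Then
\[
B_h(s,t)-(\sqrt s-\sqrt t)^2=2tv(v\ln v-v+1)\ge0.
\]
For $s>t$ we also have
\[
\frac{S(s,t)}{(\sqrt s-\sqrt t)^2}=2\ln v+\frac{4\ln v}{v-1}\le b+4 .
\]
Hence $B_h(s,t)$ lies between $(\sqrt s-\sqrt t)^2$ and $(b+3)(\sqrt s-\sqrt t)^2$ for all $s,t$. In particular, $\kappa(h)\le b+3$. Taking square roots of all coordinates and applying Theorem~\ref{thm:upper}(i) to the squared Euclidean cost proves the first claim.

For the second, use $s=1$, $o=1/b$ and $t=2^{-b}$ in Eq.~\eqref{eq:beta}. Then $\beta_+=b\ln2-1+2^{-b}\ge b/4$ and $\beta_-\le\ln b$, so Eq.~\eqref{eq:gap} holds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under OVH, a separable Bregman cost retains the subquadratic algorithms of Euclidean transport exactly when its asymmetry is bounded. This gives a computational criterion for choosing $\phi$. The KL cost meets it only when the intensities have bounded ratios.

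Our results concern worst-case running time and relative error on finitely supported distributions. They do not address the convergence of adversarial training. The saving $\delta$ in Theorem~\ref{thm:upper}(ii) has not been optimized and is far too small for practical use. We do not know whether the factor in Theorem~\ref{thm:upper}(i) can be made polynomial in $\kappa$, or whether the decompositions of Theorem~\ref{thm:general} can be found in subquadratic time without separability.

\end{document}
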